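\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\upp}{up}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\el}{\mathrm{el}}
\newcommand{\tr}{\mathrm{tr}}

\title{Resumable splitting in Ozaki block LU factorization and application to linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product computed by the fast Ozaki scheme with \(d\) splits can be improved to \(d+1\) splits by evaluating one more anti-diagonal of split products.
We ask whether an LU factorization can be resumed in the same way.
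We give a deterministic block LU factorization, with row and column permutations and data-dependent block sizes, for which this is possible for every \(n\times n\) matrix, singular or not.
Each stage appends one split to the factors, revises only a tail of fixed length, and costs one anti-diagonal of products plus lower-order work.
The splits must have \(\beta\geq3\log_2n+O(1)\) bits.
Each of up to \(2^\beta\) stages then improves the normwise backward error bound by \(\beta-2\log_2n-O(1)\) bits, whatever the condition number.
As an application, we solve a system with condition number \(\kappa\leq2^b\), where \(b\geq\log_2n\), to relative residual \(2^{-b}\) in \(O(n^3(v+\log^3n))+n^2b^{O(1)}\) bit operations, using conventional matrix and integer multiplication.
Here \(v\) is the variance of the logarithms of the singular values.
It replaces the factor \(b^2\) of a direct solver and the factor \(\log^2\kappa\) of iterative refinement.
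The cost bounds are asymptotic, and we report no implementation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Current accelerators multiply low-precision matrices far faster than high-precision ones.
The Ozaki scheme~\cite{OOOR2012,MOOI2020} exploits this by writing each operand as a sum of \(d\) short matrices, called splits, whose products are free of rounding errors.
Its fast variant evaluates \(d(d+1)/2\) of these products.
When the scheme is used inside an LU factorization, \(d\) determines both the backward error and the cost.

Several recent papers study the choice of precision in this setting.
Abdelfattah et al.~\cite{ADFMT2025} analyze the integer version of the scheme, and Kulkarni, Demmel, and Grigori~\cite{KDG2026} adapt the precision within Cholesky factorization.
Carson and Ma~\cite{CM2026} select \(d\) separately for each trailing update of block LU, and find that later updates often need fewer splits.
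Their rules start from a given tolerance.
When the goal is to solve a linear system, however, the right tolerance is usually unknown until a factorization has been tried.
The solver of McLaughlin, Holton, and Choi~\cite{MHC2026}, for instance, tests a value of \(d\) by running iterative refinement, and after a failure it factorizes again with \(d+1\).

For a matrix product no such restart is needed, since the products already computed remain valid.
In this work we ask whether the same can be true of the factorization.
\emph{Can the number of splits be increased afterward, keeping the splits of the factors and paying only for the new products?}
The obstacle is that the leading digits of the factors of an ill-conditioned matrix depend on the trailing digits of the matrix.

We show that the answer is yes for a block LU factorization whose pivots are grouped by magnitude, provided that a split has at least about \(3\log_2n\) bits.
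The split counts of the blocks decrease along the diagonal, in the spirit of the adaptive strategy of~\cite{CM2026}.
There, the splits are omitted to save work.
Here, omitting them is also what makes the factorization resumable, because they are the ones that the data read so far do not determine.
We prove that the split counts are governed by the singular values \(\sigma_1\geq\dots\geq\sigma_n\).

We then use the freedom to stop at any stage to solve linear systems.
Suppose that multiplying two \(p\)-bit numbers costs \(O(p^\alpha)\), where \(1<\alpha\leq2\), and that matrix products are conventional.
A direct solve to \(b\) bits has a leading cost of order \(n^3b^\alpha\).
The general guarantees for iterative refinement~\cite{CH2018,MHC2026} require a factorization precision that grows with \(\log\kappa\), which gives order \(n^3\log^\alpha\kappa\).
For \(\kappa\leq2^b\), up to an additive \(O(n^3\log^3n)\) and terms quadratic in \(n\), we reduce this to \(O(n^3v_\alpha(A))\), where
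\begin{equation} \label{eq:v}
    v_\alpha(A):=\frac1n\sum_{i=1}^n\Bigl|\log_2\frac{\sigma_i}{\abs{\det A}^{1/n}}\Bigr|^\alpha\leq\log_2^\alpha\kappa .
\end{equation}
The algorithm needs no prior information about the singular values.

The closest earlier methods for arbitrarily ill-conditioned matrices are Rump's inversion method~\cite{Rump2009}, a variant of which is analyzed under additional assumptions in~\cite{OTOR2007}, and Ogita's inverse LU factorization~\cite{Ogita2010}.
They also combine a fixed low precision with accurate products.
However, they multiply the iterate by a new matrix at each step, so all of its digits change.
Storing less significant directions with fewer bits is established for low-rank approximations~\cite{Amestoy2023}, and such approximations can be refined by approximating the residual and recompressing~\cite{BKMR}.
Low-rank corrections of a low-precision LU factorization, which are effective when few singular values are small, were proposed by Higham and Mary~\cite{HM2019}.
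Producing the digits of a result from left to right is the idea of on-line arithmetic~\cite{TE1977}, and bounds in terms of an average rather than a maximum have a counterpart for polynomial matrices~\cite{GSSV2012}.
We are not aware of an earlier LU factorization with the resumption property, or of a cost bound in terms of~\eqref{eq:v}.

Section~\ref{sec:preliminary} fixes the cost model.
Section~\ref{sec:lu} presents and analyzes the factorization, and Section~\ref{sec:solve} applies it to linear systems.
Section~\ref{sec:examples} evaluates the resulting bound for some standard spectra.

We write \(\norm{\cdot}\), \(\norm{\cdot}_F\), and \(\norm{\cdot}_{\max}\) for the spectral norm, the Frobenius norm, and the largest magnitude of an entry.
The leading \(r\times r\) submatrix of \(X\) is \(X^{[r]}\), and \(x_+=\max\{x,0\}\).
Blocks may be empty.

\section{The fast Ozaki scheme and the cost model}
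\label{sec:preliminary}

Let \(\beta\) be a positive integer and let \(\theta=2^{-\beta}\).
A \emph{split} is an integer matrix with entries of magnitude at most \(2^\beta\), whose rows (for a left operand) or columns (for a right operand) are scaled by powers of two.
A \emph{split product} is the exact product of two splits.
If \(X=\sum_iX^{(i)}\) and \(Y=\sum_jY^{(j)}\), where successive splits decrease by the factor \(\theta\), then the fast scheme approximates \(XY\) by
\[
    \sum_{i+j\leq d+1}X^{(i)}Y^{(j)} .
\]
An LU factorization with this kernel and a fixed \(d\) spends about \(d(d+1)n^3/6\) multiply--adds in split products.
Its normwise backward error is of order \(\theta^d\), up to factors depending on the dimensions, on \(d\), and on the size of the factors~\cite{CM2026}.

A \emph{word operation} is an arithmetic operation or comparison on numbers with \(O(\beta)\) bits.
We assume throughout that \(\gamma\) is a power of two and that
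\begin{equation} \label{eq:parameters}
    \gamma\geq\max\{8n,16\},\qquad\theta\leq\gamma^{-3},\qquad\tau:=\gamma^2\theta .
\end{equation}
It follows that \(\tau\leq1/\gamma\), \(1024n^2\theta\leq1\), and \(\beta\geq12\).
The number \(\tau\) will be the rate of convergence.

\section{A strategy for increasing \(d\) in block LU}
\label{sec:lu}

Let \(A\in\mathbb R^{n\times n}\) be scaled so that \(\norm{A}\leq1/2\).
Each stage of the factorization refines the existing factors by one Newton step, and then accepts as a new block those pivots that have become large compared with the residual.
Smaller pivots are postponed, which keeps the quadratic term of the Newton step under control.

A further difficulty is that the inverse of a block triangular factor can grow by a factor of order \(n\) with each block.
We avoid this by dividing the rows and columns that have not yet been eliminated by \(\gamma\) at every stage.
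The scaled triangular factors then stay close to the identity, and the price is the factor \(\gamma^2\) in \(\tau\).

\subsection{Selection of a pivot block}

We use a maximum volume search on a matrix augmented by the identity, as in Schork and Gondzio~\cite{SG2020}.
We need its cost in finite precision, for which we adapt Wilkinson's argument for complete pivoting~\cite{Wilkinson1961}.

\begin{lemma} \label{lem:pivot}
Let \(S\) have order \(m\leq n\), entries in \(\theta^3\mathbb Z\), and \(\norm{S}\leq\theta^{-1}\).
We can find \(k\geq0\) and row and column permutations after which \(S=\bigl[\begin{smallmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{smallmatrix}\bigr]\), the \(k\times k\) block \(S_{11}\) is nonsingular, and all entries of
\begin{equation} \label{eq:tableau}
    T_*=\begin{bmatrix}S_{11}^{-1}&S_{11}^{-1}S_{12}\\-S_{21}S_{11}^{-1}&S_{22}-S_{21}S_{11}^{-1}S_{12}\end{bmatrix}
\end{equation}
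have magnitude at most \(5/2\).
We also obtain \(K\) with entries in \(\theta^4\mathbb Z\) and \(\norm{K-S_{21}S_{11}^{-1}}_{\max}\leq\theta^4\).
The cost is \(O(m^2(\beta k+1))\) word operations.
\end{lemma}

\begin{proof}
Divide the columns of \(M=[I\;\;S]\) into a basis \(M_B\) and the rest \(M_N\), with tableau \(T=M_B^{-1}M_N\).
Start with \(M_B=I\).
While \(\norm{T}_{\max}>2\), exchange two columns by a Gauss--Jordan step on a largest entry of \(T\), and round the new tableau to \(\theta^9\mathbb Z\).
Let \(\mu_1,\mu_2,\ldots\) be the magnitudes of the pivots.

Replacing \(T\) by \(T+E\), where \(\norm{E}\leq m\theta^9\), amounts to replacing \(M_N\) by \(M_N+M_BE\).
Hence, after \(q\leq\beta m+1\) exchanges, \(T\) is the exact tableau of a matrix \(\widehat M\) with
\begin{equation} \label{eq:exchange}
    \norm{\widehat M-M}\leq\bigl((1+m\theta^9)^q-1\bigr)\norm{M}\leq\tfrac12\theta^8\norm{M},\qquad
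    \abs{\det\widehat M_B}=\mu_1\cdots\mu_q .
\end{equation}
Here we used \(4qm\leq8\beta n^2\leq2^\beta\).
In particular, \(\norm{\widehat M-M}\leq\theta^7\).
If \(k\) basis columns come from \(S\), Hadamard's inequality gives
\begin{equation} \label{eq:volume}
    \sum_{i=1}^q\log_2\mu_i\leq\log_2\bigl((1+\theta^7)^m\theta^{-k}\bigr)\leq\beta k+1 .
\end{equation}
Since every \(\mu_i>2\), the search stops after at most \(\beta m\) exchanges.

At termination, \(\norm{T}\leq2m\).
The first \(m\) columns of \(\widehat M\) equal \(\widehat M_BJ\), where \(J\) consists of columns of \([I\;\;T]\) and \(\norm{J}\leq3m\).
Thus \(\norm{M_BJ-I}\leq1/4\) and \(\norm{M_B^{-1}}\leq4m\).
Therefore
\[
    \norm{M_B^{-1}M_N-T}\leq4m\norm{M_N-M_BT}\leq12m^2\theta^7\leq\theta^6 .
\]
After permutation we have \(M_B=\bigl[\begin{smallmatrix}S_{11}&0\\S_{21}&I\end{smallmatrix}\bigr]\) and \(M_N=\bigl[\begin{smallmatrix}I&S_{12}\\0&S_{22}\end{smallmatrix}\bigr]\), so \(M_B^{-1}M_N=T_*\).
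This proves the bound on~\eqref{eq:tableau}, and \(K\) is obtained by rounding a block of \(-T\).

It remains to bound the intermediate numbers.
Fix an exchange \(q\) and \(j\leq q\), and put \(\mu=\mu_{q-j+1}\).
Apply~\eqref{eq:exchange} to exchanges \(q-j+1,\ldots,q\), starting from the matrix \([I\;\;T]\) at that time.
At least \(m-j\) basis columns remain unit vectors, and all perturbed entries are at most \(2\mu\) in magnitude.
Hadamard's inequality gives \(\mu_{q-j+1}\cdots\mu_q\leq(2\mu\sqrt j)^j\).
If \(a_j\) is the mean of the binary logarithms of these \(j\) pivots, then for \(j\geq2\)
\[
    (j-1)(a_{j-1}-a_j)=a_j-\log_2\mu\leq\log_2(2\sqrt j).
\]
Dividing by \(j-1\) and summing yields \(\log_2\mu_q\leq\log_2\mu_1+O(\log^2(2q))=O(\beta^2)\).
Exchange \(i\) thus costs \(O(m^2(1+\beta^{-2}\log^2\mu_i))=O(m^2\log\mu_i)\) word operations, and~\eqref{eq:volume} bounds the sum.
\end{proof}

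\subsection{The resumable factorization}

After stage \(d\geq0\), we have permutation matrices \(P\) and \(Q\) and blocks of orders \(k_1,\ldots,k_d\).
Let \(r_s=k_1+\dots+k_s\).
The remaining \(n-r_d\) indices form the \emph{trailing} block.
Define
\[
    \Gamma=\diag\bigl(I_{k_1},\gamma^{-1}I_{k_2},\ldots,\gamma^{1-d}I_{k_d},\gamma^{-d}I_{n-r_d}\bigr),\qquad
    \widetilde A=\theta^{-d}\,\Gamma PAQ\Gamma,\qquad d_s=d-s+1 .
\]
We store a block lower triangular matrix \(L\) with identity diagonal blocks, and a block upper triangular matrix \(W\) whose trailing block row is zero.
We write \(L_s\) for the part of block column \(s\) of \(L\) below the diagonal block, and \(W_s\) for block row \(s\) of \(W\) from the diagonal block \(W_{ss}\) onward.
Each \(X\in\{L_s,W_s\}\) is held as
\begin{equation} \label{eq:splits}
    X=X^{(1)}+\dots+X^{(d_s)}+X^{\mathrm{tail}} .
\end{equation}
Initially \(P=Q=L=I\) and \(W=0\).

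Let \(U\) be obtained from \(W\) by multiplying block row \(s\) by \(\theta^{-d_s}\).
The scaled residual and the factors in the original scale are
\begin{equation} \label{eq:unscale}
    R=\widetilde A-LU,\qquad\LL=\Gamma^{-1}L\Gamma,\qquad\UU=\theta^d\,\Gamma^{-1}U\Gamma^{-1}.
\end{equation}
Write \(U=DV\), where \(D\) is the block diagonal part of \(U\) and \(V\) is block upper triangular with identity diagonal blocks.

For a conformally partitioned matrix \(F\), let \(F_\tr\) retain only the trailing diagonal block, and let \(F_\el=F-F_\tr\).
Let \(\low(F)\) be the strictly block lower triangular part, and let \(\upp(F)=F_\el-\low(F)\).
The first-order perturbation formula for LU factors~\cite{Stewart1997} suggests the corrections
\begin{equation} \label{eq:newton}
    F=L^{-1}R_\el V^{-1},\qquad\Delta L^*=L\low(F)D^+,\qquad\Delta U^*=\upp(F)V,
\end{equation}
where \(D^+\) inverts the diagonal blocks other than the trailing one.
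The corresponding correction of \(W_s\) is \(\Delta W_s^*=\theta^{d_s}\Delta U_s^*\).
One stage is summarized in Algorithm~\ref{alg:stage}.
The scaling \(\Gamma\) changes only in Line~\ref{line:damp}.

\begin{algorithm}[t]
\caption{Stage \(d\) of the resumable block LU factorization}
\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE The state after stage \(d-1\).
\ENSURE The state after stage \(d\).
\STATE Multiply \(\widetilde A\) by \(\theta^{-1}\) and increase every \(d_s\) by one, so that \(U\) and \(R\) are also multiplied by \(\theta^{-1}\). \label{line:shift}
\STATE Evaluate \(R\). For \(s<d\), approximate \(\Delta L_s^*\) and \(\Delta W_s^*\) by matrices \(\Delta L_s\) and \(\Delta W_s\) with entries in \(\theta^{d_s+3}\mathbb Z\), and add them to the tails. \label{line:newton}
\STATE Evaluate \(R\) again, and round its trailing block to a matrix \(S\) with entries in \(\theta^3\mathbb Z\). Apply Lemma~\ref{lem:pivot} and permute the trailing rows and columns accordingly. Create block \(d\) with \(k_d=k\), \(L_d=K\), and \(W_d=\theta[S_{11}\;\;S_{12}]\), both held as tails. \label{line:pivot}
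\STATE Divide by \(\gamma\) the trailing rows of \(\widetilde A\) and of every \(L_s\), and the trailing columns of \(\widetilde A\) and of every \(W_s\). \label{line:damp}
\STATE For \(s\leq d\) and \(X\in\{L_s,W_s\}\), round \(X^{\mathrm{tail}}\) to the nearest multiples of \(\theta^{d_s}\). Store the result as \(X^{(d_s)}\) and subtract it from the tail. \label{line:cut}
\end{algorithmic}
\end{algorithm}

\subsection{Normwise stability}

We require the following accuracy in Algorithm~\ref{alg:stage}.
\begin{itemize}
\item[(A1)] Each evaluation of \(R\) has an error of at most \(\theta^5\) in the Frobenius norm.
\item[(A2)] The entries of \(\Delta L_s-\Delta L_s^*\) and \(\Delta W_s-\Delta W_s^*\) are at most \(\theta^{d_s+3}\) in magnitude, where~\eqref{eq:newton} refers to the exact \(R\).
\end{itemize}
We first derive the consequences of these requirements, and then show how to meet them.

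\begin{lemma} \label{lem:invariant}
Assume (A1) and (A2). After every stage,
\begin{gather}
    \norm{L-I}_{\max}\leq4/\gamma,\qquad\norm{V-I}_{\max}\leq4/\gamma, \label{eq:inv1}\\
    \norm{W_{ss}}\leq2,\qquad\norm{W_{ss}^{-1}}\leq4n/\theta\qquad(s\leq d), \label{eq:inv2}\\
    \norm{R_\el}_F\leq\theta^2,\qquad\norm{R_\tr}\leq1/2. \label{eq:inv3}
\end{gather}
The corrections satisfy
\begin{equation} \label{eq:corrections}
    \norm{\Delta L_s}_F\leq25n\theta^{d_s},\qquad\norm{\Delta W_s}_F\leq7\theta^{d_s+1}.
\end{equation}
In~\eqref{eq:splits}, each \(X^{(j)}\) is a split with \(\norm{X^{(j)}}_{\max}\leq\theta^{j-1}\).
The entries of the tail lie in \(\theta^{d_s+4}\mathbb Z\) and have magnitude at most \(\theta^{d_s}/2\).
\end{lemma}

\begin{proof}
The claims hold for \(d=0\), and we assume them through stage \(d-1\).
By~\eqref{eq:inv1}, \(L\) and \(V\) are within \(1/2\) of the identity in the spectral norm.
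Together with~\eqref{eq:inv2}, this gives \(\norm{W}\leq3\).

We begin with the Newton step.
After Line~\ref{line:shift}, we have \(\norm{R_\el}_F\leq\theta\), \(d_s\geq2\), and \(\norm{U_{ss}^{-1}}\leq4n\theta^{d_s-1}\).
Hence \(\norm{F}_F\leq4\theta\), and both \(L\low(F)\) and \(\upp(F)V\) have Frobenius norm at most \(6\theta\).
With (A2), this proves~\eqref{eq:corrections}, and also \(\norm{\Delta L}_F\leq25n\theta^2\) and \(\norm{\Delta U}_F\leq7\theta\).
Since \(\low(F)D^+D=\low(F)\) and \(LF_\tr V=F_\tr\),
\[
    L\,\Delta U^*+\Delta L^*\,U=LF_\el V=R_\el-F_\tr .
\]
The residual after Line~\ref{line:newton} is therefore
\[
    R_\tr+F_\tr-\bigl(L(\Delta U-\Delta U^*)+(\Delta L-\Delta L^*)U+\Delta L\,\Delta U\bigr).
\]
The three terms in parentheses have Frobenius norms at most \(\frac32n\theta^3\), \(3n\theta^3\), and \(175n\theta^3\).
For the second one, the factor \(\theta^{-d_s}\) in block row \(s\) of \(U\) cancels the factor \(\theta^{d_s}\) in (A2), and \(\norm{W}\leq3\).
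Thus \(\norm{R_\el}_F\leq180n\theta^3\) at this point.

Next, \(S\) differs from the trailing block of the residual by at most \(n\theta^3\) in the Frobenius norm.
Therefore \(\norm{S}\leq\theta^{-1}/2+1\leq\theta^{-1}\), and Lemma~\ref{lem:pivot} applies.
The new block subtracts \(\bigl[\begin{smallmatrix}I\\K\end{smallmatrix}\bigr][S_{11}\;\;S_{12}]\) from \(S\).
This leaves the Schur complement of \(S_{11}\) in the new trailing block, plus an error of Frobenius norm at most \(n\theta^4\norm{S}\leq n\theta^3\).
In the new partition,
\[
    \norm{R_\el}_F\leq182n\theta^3\leq\theta^2,\qquad\norm{R_\tr}\leq3n .
\]
Line~\ref{line:damp} increases no entry of \(R\) and divides \(R_\tr\) by \(\gamma^2\), which proves~\eqref{eq:inv3}.

We turn to the factors.
At the end of the stage that creates block \(s\), we have \(\norm{W_s}\leq1\) and \(\norm{W_{ss}^{-1}}\leq3n/\theta\), and the new entries of \(L-I\) and \(V-I\) are at most \(3/\gamma\).
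All later corrections to \(W_{ss}\) have total norm at most \(\sum_{j\geq2}7\theta^{j+1}\leq8\theta^3\), which gives~\eqref{eq:inv2}.
One correction changes the block row \(V_s=W_{ss}^{-1}W_s\) by
\[
    (W_{ss}+\Delta W_{ss})^{-1}(\Delta W_s-\Delta W_{ss}V_s),
\]
whose norm is at most \(70n\theta^{d_s}\).
The corrections to any entry of \(L\) or \(V\) thus sum to at most \(71n\theta^2\leq1/\gamma\).
Later permutations and divisions by \(\gamma\) do not increase these bounds, so~\eqref{eq:inv1} follows.

Finally, each tail is at most \(\theta^{d_s-1}\) entrywise before Line~\ref{line:cut}.
For the new block this was shown above, and for the others it follows from~\eqref{eq:corrections}.
Hence \(\theta^{-d_s}X^{(d_s)}\) is an integer matrix with entries of magnitude at most \(2^\beta\), and the remaining tail is at most \(\theta^{d_s}/2\).
The tail has entries in \(\theta^{d_s+3}\mathbb Z\) before Line~\ref{line:damp}, and so in \(\theta^{d_s+4}\mathbb Z\) afterward.
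Older splits only have rows or columns permuted or divided by \(\gamma\).
\end{proof}

\subsection{Computational cost of a stage}

\begin{lemma} \label{lem:stage-cost}
For \(d\leq2^\beta\), requirements (A1) and (A2) can be met in stage \(d\) with the costs in Table~\ref{tab:cost}.
The entries of \(A\) are needed only to absolute accuracy \(\theta^{d+6}\).
\end{lemma}

\begin{table}[htbp]
\centering
\caption{Costs of stage \(d\). A split product for block \(s\) multiplies an \((n-r_s)\times k_s\) matrix by a \(k_s\times(n-r_{s-1})\) matrix.}
\label{tab:cost}
\begin{tabular}{ll}
\hline
New anti-diagonal&at most \(d_s\) split products for each block \(s\)\\
Corrections and products with tails&\(O(n^2(r_d+1))\) word operations\\
Pivot search&\(O(n^2(\beta k_d+1))\) word operations\\
Accumulation&\(O(n^2d^2)\) additions and shifts of \(O(\beta d)\)-bit numbers\\
\hline
\end{tabular}
\end{table}

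\begin{proof}
The proof is an induction carried out together with Lemma~\ref{lem:invariant}.
Line~\ref{line:newton} uses only the conclusions for stage \(d-1\), and the evaluation in Line~\ref{line:pivot} also uses~\eqref{eq:corrections}.

To evaluate \(R\), we need \(\theta^{-d_s}L_sW_s\) for \(s<d\); the other terms require only additions.
Let \(L_s'\) and \(W_s'\) be the sums of the \(d_s-1\) existing splits. Then
\[
    L_sW_s=L_s'W_s'+L_s^{\mathrm{tail}}W_s+L_s'W_s^{\mathrm{tail}} .
\]
In both evaluations the tails are at most \(\theta^{d_s-1}\) entrywise.
In the last two terms we replace \(W_s\) and \(L_s'\) by approximations with \(O(\beta)\) bits and entrywise error \(\theta^7\).
This costs \(O(k_sn^2)\) word operations and causes an entrywise error of at most \(2k_s\theta^{d_s+6}\).

In \(L_s'W_s'\) we retain the products \(L_s^{(i)}W_s^{(j)}\) with \(i+j\leq d_s+8\).
The omitted ones contribute at most \(2k_sd_s\theta^{d_s+7}\leq2k_s\theta^{d_s+6}\) to each entry.
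The sum of the retained products is kept exactly from stage to stage, and is permuted and scaled along with the factors.
Only two kinds of pairs \((i,j)\) are new.
At most \(18\) have \(i=d_s-1\) or \(j=d_s-1\), and we count these as \(O(k_sn^2)\) word operations.
The others lie on the anti-diagonal \(i+j=d_s+8\), and there are at most \(d_s\) of them.

Allowing \(\theta^6\) each for the error in \(\widetilde A\) and for a final rounding, the entries of \(R\) have errors of at most \(6n\theta^6\).
Since \(6n^2\theta\leq1\), this proves (A1).

For (A2), it suffices to compute \(\upp(F)V\), and block column \(s\) of \(L\low(F)\) times \(W_{ss}^{-1}\), with entrywise error \(\theta^3/2\).
The error in \(R\) contributes at most \(24n\theta^4\leq\theta^3/4\).
The matrices \(L\), \(V\), and \(W_{ss}\) and their inverses all have norm at most \(\theta^{-2}\).
We use substitution for \(L\) and \(V\), and Householder QR for \(W_{ss}\).
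By the normwise error bounds for these operations and for matrix products~\cite[Chapters~3, 8, and~19]{Higham2002}, rounding the data and the arithmetic to \(c\beta\) bits contributes at most \(\theta^3/4\), for an absolute constant \(c\).
As \(L\) and \(V\) differ from the identity in at most \(r_d\) columns or rows, this takes \(O(n^2(r_d+1))\) word operations.
The cost of the pivot search is given by Lemma~\ref{lem:pivot}.
\end{proof}

We can now state the result in the original scale.

\begin{theorem} \label{thm:main}
Let \(A\in\mathbb R^{n\times n}\) be any matrix with \(\norm{A}\leq1/2\), and assume~\eqref{eq:parameters}.
After every stage \(d\leq2^\beta\) of Algorithm~\ref{alg:stage}, the following statements hold.
\begin{enumerate}
\item The factors satisfy
\[
    \norm{PAQ-\LL\UU}\leq\tau^d,\qquad\norm{\LL}_{\max}\leq4 .
\]
For \(s\leq d\), block row \(s\) of \(\UU\) has norm at most \(2\tau^{s-1}\), and its diagonal block has condition number at most \(8n/\theta\).
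The trailing block row is zero.
\item The subdiagonal part of block column \(s\) of \(\LL\), and block row \(s\) of \(\UU\), each consist of \(d_s=d-s+1\) splits and a tail of \(4\beta\) bits per entry.
Later stages change these splits only by permuting rows or columns.
\item Stages \(1,\ldots,d\) together use at most \(d_s(d_s+1)/2\) split products for block \(s\), amounting to at most
\[
    \frac{d(d+1)}{2}\cdot\frac{n^3}{3}
\]
multiply--adds for all blocks.
The remaining work is \(O((d+\beta)n^3)\) word operations and \(O(n^2d^3)\) additions and shifts of \(O(\beta d)\)-bit numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:unscale}, \(PAQ-\LL\UU=\theta^d\Gamma^{-1}R\Gamma^{-1}\).
Its norm is at most \(\theta^d\gamma^{2d}=\tau^d\) by~\eqref{eq:inv3}.
Lines~\ref{line:shift} and~\ref{line:damp} leave \(\LL\), \(\UU\), and their individual splits unchanged, so the second statement follows from Lemma~\ref{lem:invariant}.

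When block \(s\) is created, its multipliers are the entries of \(K\), and its block row of \(\UU\) is \(\tau^{s-1}\theta[S_{11}\;\;S_{12}]\).
On returning to the original scale, a later correction \(\Delta L_s\) is amplified by at most \(\gamma^{d_s-1}\), and \(\Delta W_s\) by at most \(\tau^{s-1}\gamma^{d_s-1}\).
By~\eqref{eq:corrections}, the multipliers and the block row are bounded, respectively, by
\[
    3+\sum_{j\geq2}25n\theta^j\gamma^{j-1}\leq4,\qquad
    \tau^{s-1}\Bigl(1+\sum_{j\geq2}7\theta^{j+1}\gamma^{j-1}\Bigr)\leq2\tau^{s-1}.
\]
The condition number bound follows from \(\UU_{ss}=\tau^{s-1}W_{ss}\) and~\eqref{eq:inv2}.

For the third statement, sum Table~\ref{tab:cost} over the stages and use
\[
    k_s(n-r_s)(n-r_{s-1})\leq\tfrac13\bigl((n-r_{s-1})^3-(n-r_s)^3\bigr). \qedhere
\]
\end{proof}

\begin{remark}
The bound on the split products equals the cost of a single factorization with \(d\) fixed in advance.
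Restarting for every value up to \(d\) costs about \(d/3\) times as much, and increasing \(d\) geometrically still loses a constant factor.
On the other hand, our rate is \(\tau\) rather than \(\theta\).
At equal accuracy this multiplies the leading term by \((1-2\beta^{-1}\log_2\gamma)^{-2}\), which tends to one as \(\beta/\log\gamma\) grows.
Condition~\eqref{eq:parameters} is not met by a single FP16 split, so on such hardware each of our splits would be divided further.
\end{remark}

\begin{remark}
The diagonal blocks of \(\UU\) are not reduced to triangular form.
Their condition numbers do not grow with \(d\), so systems with these blocks can be solved by ordinary iterative refinement from a factorization with \(O(\beta)\) bits.
\end{remark}

\subsection{Split counts and singular values}

Define the \emph{levels} \(\lambda_1\leq\dots\leq\lambda_n\) by \(\sigma_i(A)=\tau^{\lambda_i}\), with \(\lambda_i=\infty\) if \(\sigma_i=0\).
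The next result shows that, on average, pivot \(i\) has \((d-\lambda_i)_+\) splits up to an additive constant.

\begin{theorem} \label{thm:spectrum}
Under the assumptions of Theorem~\ref{thm:main}, we have \(\lambda_i\geq d\) for \(i>r_d\), and
\begin{equation} \label{eq:leading}
    \norm{((PAQ)^{[r_d]})^{-1}}\leq32n\theta^{-d},\qquad
    \sum_{i=1}^{r_s}\lambda_i\leq\sum_{j=1}^sk_j(j+3)\quad(s\leq d).
\end{equation}
Moreover, for every \(\alpha\geq1\),
\begin{equation} \label{eq:sandwich}
    \sum_{i=1}^n(d-\lambda_i)_+^\alpha\leq\sum_{s=1}^dk_sd_s^\alpha\leq\sum_{i=1}^n(d+4-\lambda_i)_+^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Since \(\LL\UU\) has rank at most \(r_d\), Theorem~\ref{thm:main} gives \(\sigma_i\leq\tau^d\) for \(i>r_d\).
Applied after stage \(s-1\), this shows that \(d_s\geq d-\lambda_i\) for every \(i\) in block \(s\).
The lower bound in~\eqref{eq:sandwich} follows.

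For \(r=r_s\), Lemma~\ref{lem:invariant} gives
\[
    \widetilde A^{[r]}=L^{[r]}D^{[r]}(I+G)V^{[r]},\qquad\norm{(D^{[r]})^{-1}}\leq4n,\qquad\norm{G}\leq16n\theta^2\leq1/2 .
\]
Hence \(\norm{(\widetilde A^{[r]})^{-1}}\leq32n\), which implies the first bound in~\eqref{eq:leading}.
Taking determinants and using \(\theta/(8n)\geq\tau\gamma^{-3}\geq\tau^4\), we obtain
\[
    \prod_{i=1}^r\sigma_i\geq\abs{\det(PAQ)^{[r]}}\geq2^{-r}\prod_{j=1}^s\abs{\det\UU_{jj}}
    \geq\prod_{j=1}^s\Bigl(\frac{\tau^{j-1}\theta}{8n}\Bigr)^{k_j}\geq\prod_{j=1}^s\tau^{k_j(j+3)}.
\]
This is the second bound in~\eqref{eq:leading}.

For \(i\) in block \(s\), put \(x_i=d_s\) and \(y_i=d+4-\lambda_i\).
We have just shown that the partial sums of \(y_i-x_i\) are nonnegative at the end of every block.
By convexity, \((y_i)_+^\alpha-x_i^\alpha\geq\alpha x_i^{\alpha-1}(y_i-x_i)\).
The weights \(\alpha x_i^{\alpha-1}\) are positive, nonincreasing, and constant on blocks, so summation by parts gives the upper bound in~\eqref{eq:sandwich}.
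\end{proof}

\section{A strategy for selecting \(d\) in linear solvers}
\label{sec:solve}

To solve \(Ax=y\), we stop Algorithm~\ref{alg:stage} as soon as half of the pivots have been accepted.
This removes the large singular values, each at a cost that depends on its distance from the stopping level.
We then treat the small singular values by a separate method, in which high precision is applied only to the columns that need it.

In this section we count bit operations.
Fix \(1<\alpha\leq2\), and suppose that \(p\)-bit multiplication and division cost \(O(p^\alpha)\).
Splitting corresponds to \(\alpha=2\), and evaluation--interpolation methods give any fixed \(\alpha>1\).
Constants may depend on \(\alpha\).
All matrix products are conventional, and the leading bits of the input are read as needed.

\subsection{Cost for the large singular values}

\begin{lemma} \label{lem:bits}
Under the assumptions of Theorem~\ref{thm:main}, stages \(1,\ldots,d\) and an exact evaluation of \(LU\) can be carried out in
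\[
    O\Bigl(n^2\sum_{s=1}^dk_s\bigl((\beta d_s)^\alpha+\beta^3\bigr)\Bigr)+n^2(\beta d)^{O(1)}
\]
bit operations.
\end{lemma}

\begin{proof}
The last three rows of Table~\ref{tab:cost} fit within this bound.
So does the final product, because the entries of \(L_s\) and \(W_s\) have \(O(\beta d_s)\) bits.

For the split products we use the tiling of Fischer and Stockmeyer~\cite{FS1974}.
The \(O(d_s)\) pairs \((i,j)\) with \(\min\{i,j\}<16\) are treated individually.
For each power of two \(h\geq8\), partition the pairs with \(2h\leq\min\{i,j\}<4h\) into aligned \(h\times h\) squares.
A square with smallest pair \((i_0,j_0)\) is first needed when \(d_s=i_0+j_0-8\).
At that time \(d_s-1\geq\max\{i_0,j_0\}+h-1\), so all of its splits exist.
We evaluate the whole square as one product of matrices with \(O(h\beta)\)-bit entries, up to row and column scalings.
Retaining additional pairs does not affect the proof of (A1).
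There are \(O(d_s/h)\) squares of side \(h\leq d_s\), and their total cost is \(O\bigl(k_sn^2\sum_h(d_s/h)(h\beta)^\alpha\bigr)=O(k_sn^2(\beta d_s)^\alpha)\).
\end{proof}

\subsection{Cost for the small singular values}

The next lemma nests iterative refinement in geometrically increasing precisions, as in the cascade of Kie\l basi\'nski~\cite{Kielbasinski1981}.
In addition, it enlarges the pivot block each time the precision increases.

\begin{lemma} \label{lem:small}
Let \(B\) have order \(n\geq2\), with \(\norm{B}\leq1\) and \(\sigma_n(B)\geq2^{-b}\), where \(b\geq\log_2n\).
For any \(y\), a vector \(x\) with \(\norm{y-Bx}\leq2^{-b}\norm{y}\) can be computed in
\[
    O\Bigl(n^3\log^3n+n^2\sum_{i=1}^n\log_2^\alpha\frac1{\sigma_i(B)}\Bigr)+n^2b^{O(1)}
\]
bit operations.
\end{lemma}

\begin{proof}
If \(n\) is bounded or \(n\leq b\), Householder QR with \(O(b)\) bits suffices.
Otherwise, let \(\gamma\) be the smallest power of two allowed by~\eqref{eq:parameters}, and take \(\beta=3\log_2\gamma\).
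Then \(\tau=2^{-\beta/3}\), and the \(O(b)\) stages used below are fewer than \(2^\beta\).
Fix an integer \(q\geq12\) with \(q+1<q^\alpha\), and let \(p_j=q^j\beta\).

We construct nested leading submatrices \(B_j\), of orders \(n_j\), of a row and column permutation of \(B\).
They satisfy \(\norm{B_j^{-1}}\leq2^{p_j}\), and each comes with a procedure that solves systems with \(B_j\) to relative residual \(2^{-p_j}\) at cost \(c_j\).
The matrix \(B_0\) is empty.
Given \(B_j\), write \(p=p_j\) and \(B=\bigl[\begin{smallmatrix}B_j&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\bigr]\).
For any constant \(l\), iterative refinement with \(l\) calls to this procedure and \(O(p)\)-bit residuals and updates attains relative residual \(2^{1-lp}\), at cost \(lc_j+O(n^2p^\alpha)\).

We first choose the next block.
Taking \(l=q+13\) for each column of \(B_{12}\) gives a matrix \(Z\) such that \(E=B_{12}-B_jZ\) satisfies \(\norm{E}\leq2^{-(q+12)p}\).
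Then \(\norm{Z}\leq2^{p+1}\), and \(S=B_{22}-B_{21}Z\) has norm at most \(2^{p+2}\).
Run \(9p/\beta\) stages of Algorithm~\ref{alg:stage} on \(2^{-p-3}S\), for which only \(O(p)\) bits of \(S\) are needed.
By Theorem~\ref{thm:spectrum}, this selects a \(k\times k\) submatrix \(S_{11}\) with
\[
    \norm{S_{11}^{-1}}\leq2^{9p},\qquad\sigma_i(S)\leq2^{3-2p}\quad(i>k).
\]
Adjoin its rows and columns to \(B_j\) to obtain \(B_{j+1}\).
The matrix \(B-\bigl[\begin{smallmatrix}0&E\\0&S\end{smallmatrix}\bigr]=\bigl[\begin{smallmatrix}B_j\\B_{21}\end{smallmatrix}\bigr][I\;\;Z]\) has rank \(n_j\), and therefore
\begin{equation} \label{eq:remaining}
    \sigma_i(B)\leq2^{3-2p}+\norm{E}\leq2^{-p_j}\qquad(i>n_{j+1}).
\end{equation}
With primes denoting restriction to the selected rows or columns,
\[
    B_{j+1}\begin{bmatrix}I&-Z'\\0&I\end{bmatrix}=\begin{bmatrix}B_j&E'\\B_{21}'&S_{11}\end{bmatrix}.
\]
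Without \(E'\), the inverse of the right-hand side has norm at most \(2^{10p+1}\), and with \(E'\) at most \(2^{10p+2}\).
Thus \(\norm{B_{j+1}^{-1}}\leq2^{11p+4}\leq2^{p_{j+1}}\).

We next define the procedure for \(B_{j+1}\).
Given \(y=(y_1,y_2)\), solve \(B_jw=y_1\) approximately with \(l=q+1\), and return
\[
    x_2=S_{11}^{-1}(y_2-B_{21}'w),\qquad x_1=w-Z'x_2 .
\]
The residual is \((y_1-B_jw-E'x_2,\,0)\).
Since \(\norm{x_2}\leq2^{10p+2}\norm{y}\), its norm is at most \(2^{-qp-1}\norm{y}\).
All matrices in these formulas have norm \(2^{O(p)}\).
Precomputing \(S_{11}^{-1}\) and evaluating the formulas with \(O(p)\) bits therefore keeps the relative residual below \(2^{-p_{j+1}}\).
We obtain \(c_{j+1}\leq(q+1)c_j+O(n^2p_j^\alpha)\), and hence \(c_j=O(n^2p_j^\alpha)\) by the choice of \(q\).

By this bound and Lemma~\ref{lem:bits}, passing from \(j\) to \(j+1\) costs
\[
    O\bigl(n^2(n-n_j)p_j^\alpha+n^2(n_{j+1}-n_j)\beta^3\bigr)+n^2p_j^{O(1)}.
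\]
For \(j\geq1\), \eqref{eq:remaining} shows that at least \(n-n_j\) singular values satisfy \(\log_2(1/\sigma_i)\geq p_j/q\).
Summing a geometric series for each \(i\) gives
\[
    \sum_j(n-n_j)p_j^\alpha=O\Bigl(n\beta^\alpha+\sum_i\log_2^\alpha(1/\sigma_i)\Bigr).
\]
Also, \(n_j=n\) as soon as \(p_{j-1}>b\), so every \(p_j\) that occurs is \(O(b)\).
Iterative refinement with the last procedure then reaches \(2^{-b}\) at cost \(n^2b^{O(1)}\).
\end{proof}

\subsection{Total cost}

\begin{theorem} \label{thm:solve}
Let \(A\) be nonsingular of order \(n\geq2\) with \(\sigma_1/\sigma_n\leq2^b\), where \(b\geq\log_2n\), and fix \(1<\alpha\leq2\).
In the cost model of this section, a deterministic algorithm computes, for any \(y\), a vector \(x\) with \(\norm{y-Ax}\leq2^{-b}\norm{y}\) in
\[
    O\bigl(n^3(v_\alpha(A)+\log^3n)\bigr)+n^2b^{O(1)}
\]
bit operations, where \(v_\alpha\) is defined in~\eqref{eq:v}.
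\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:small}, we may assume that \(n\) is large and \(b<n\), and we use the same \(\gamma\) and \(\beta\).
Scale \(A\) by a power of two so that \(1/(4n)\leq\norm{A}\leq1/2\).
Run Algorithm~\ref{alg:stage} until the first stage \(d\) with \(r:=r_d\geq n/2\).
Theorem~\ref{thm:spectrum} gives \(d\leq\lambda_n+1\), so \(\beta d=O(b)\).

Let \(\bar\lambda\) be the mean of the levels, and let \(\delta\) be the mean of \(\abs{\lambda_i-\bar\lambda}\).
Since \(r_{d-1}<n/2\), more than half of the levels are at least \(d-1\), and so \(d-1\leq\bar\lambda+2\delta\).
By~\eqref{eq:leading}, the first \(r\geq n/2\) levels have mean at most \(d+3\), and so \(d+3\geq\bar\lambda-2\delta\).
Using \(\beta\lambda_i=-3\log_2\sigma_i\) and \((\beta\delta)^\alpha\leq3^\alpha v_\alpha(A)\), we conclude that
\begin{equation} \label{eq:centered}
    \beta^\alpha\sum_{i=1}^n\bigl(1+\abs{\lambda_i-d}\bigr)^\alpha=O\bigl(n(\beta^\alpha+v_\alpha(A))\bigr).
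\end{equation}
By Lemma~\ref{lem:bits} and~\eqref{eq:sandwich}, the factorization and the exact product \(LU\) are within the stated cost.
The entries of \(R\) are then available to any required accuracy by subtraction.

Let \(\Theta=\diag(\theta^{d_1}I_{k_1},\ldots,\theta^{d_d}I_{k_d})\), and form the matrix of order \(n+r\)
\[
    B=\begin{bmatrix}-\Theta&W_{1:r,:}\\L_{:,1:r}&R\end{bmatrix},\qquad\norm{B}\leq8 .
\]
The Schur complement of \(-\Theta\) in \(B\) is \(R+LU=\widetilde A\).
We claim that \(H=B^{[2r]}\) satisfies \(\norm{H^{-1}}\leq\theta^{-2}\).
Indeed, with all matrices restricted to their leading \(r\times r\) parts, the system \(H(z,w)=(f,g)\) is equivalent to
\[
    (L+RU^{-1})z=g-RW^{-1}f,\qquad w=W^{-1}f+U^{-1}z .
\]
Lemma~\ref{lem:invariant} gives \(\norm{W^{-1}}\leq8n/\theta\), \(\norm{U^{-1}}\leq8n\), \(\norm{R}\leq\theta^2\), and \(\norm{(L+RU^{-1})^{-1}}\leq3\) for these parts, which proves the claim.

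Let \(S_A\) be the Schur complement of \((PAQ)^{[r]}\) in \(PAQ\).
By the quotient property, the Schur complement of \(H\) in \(B\) is \(\tau^{-d}S_A\).
Hence
\[
    B=\begin{bmatrix}I&0\\X&I\end{bmatrix}\begin{bmatrix}H&0\\0&\tau^{-d}S_A\end{bmatrix}\begin{bmatrix}I&Y\\0&I\end{bmatrix},\qquad\norm{X},\norm{Y}\leq8\theta^{-2}.
\]
Since \(PAQ-\diag(0,S_A)\) has rank \(r\), we have \(\sigma_i(S_A)\geq\sigma_{r+i}(A)\).
The singular values of \(B/8\), in a suitable order, are therefore bounded below by \(\theta^7\), repeated \(2r\) times, and by \(\theta^5\tau^{\lambda_i-d}\) for \(i>r\).
In particular, they are at least \(2^{-O(b)}\).
By~\eqref{eq:centered}, Lemma~\ref{lem:small} solves a system with \(B\) to relative residual \(2^{-Cb}\), for any fixed \(C\), within the stated cost.

Apply it to \(B(z,\tilde x)=(0,\tilde y)\) with \(\tilde y=\theta^{-d}\Gamma Py\), and return \(x=Q\Gamma\tilde x\).
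If \((e_1,e_2)\) is the residual of this system, then
\[
    \theta^{-d}\Gamma P(y-Ax)=\tilde y-\widetilde A\tilde x=e_2+L_{:,1:r}\Theta^{-1}e_1 .
\]
The relative residual thus increases by at most \(3(\gamma/\theta)^d=2^{O(b)}\), and a sufficiently large \(C\) completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We evaluate Theorem~\ref{thm:solve} for \(\alpha=2\), where \(v_2(A)\) is the variance of the numbers \(\log_2\sigma_i\).
The values below are derived by hand.
Table~\ref{tab:spectra} covers the four deterministic \texttt{randsvd} distributions used in the experiments of~\cite{CM2026}.

\begin{table}[htbp]
\centering
\caption{The variance \(v_2(A)\) for four spectra with the same \(\ell=\log_2\kappa\).}
\label{tab:spectra}
\begin{tabular}{lc}
\hline
Singular values&\(v_2(A)\)\\
\hline
One large&\(\ell^2(n-1)/n^2\)\\
One small&\(\ell^2(n-1)/n^2\)\\
Geometrically spaced&\(\ell^2(n+1)/(12(n-1))\)\\
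Arithmetically spaced&\(O(1+\ell^2/n)\)\\
\hline
\end{tabular}
\end{table}

The last entry follows from \(\sigma_i/\sigma_1\geq(n-i)/(n-1)\) for \(i<n\).
Only for geometric spacing does the cubic term of our bound grow with the condition number.
This is consistent with the observations in~\cite{MHC2026} at \(\kappa=10^{12}\), where refinement from hardware-precision factorizations succeeds for arithmetic spacing and fails for geometric spacing.

A small variance does not require a gap in the spectrum.
Let \(b^3\leq n\) and
\[
    \sigma_{n+1-i}=2^{-\min\{b,\,(n/i)^{1/3}\}},\qquad i=1,\ldots,n .
\]
Then \(\log_2\kappa=b-1\), while \(v_2(A)\leq n^{-1}\sum_i(n/i)^{2/3}\leq3\).
Consider a factorization in a uniform precision that resolves all but the \(k\) smallest singular values, followed by a rank-\(k\) correction computed with \(b\) bits.
Its operation count is of order \(n^3\min\{b^2,(n/k)^{2/3}\}+n^2kb^2\), which is \(\Omega(n^3b^{4/5})\) for every \(k\geq1\).
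The cubic term in Theorem~\ref{thm:solve} is \(O(n^3\log^3n)\), independently of \(b\).

\section{Conclusion}
\label{sec:conclusion}

We have shown that the number of splits in a block LU factorization does not have to be fixed before the factorization starts.
If a split has at least \(3\log_2n+O(1)\) bits and the pivots are grouped by magnitude, then the factorization of any matrix can be extended by one split at the price of one anti-diagonal of products and lower-order work.
The rate of convergence is independent of the condition number, and the split counts follow the singular values.

Stopping this factorization halfway leads to a linear solver whose cubic cost depends on the average spread of the logarithms of the singular values, rather than on their range.
We have not proved a matching lower bound.
All of our error bounds are normwise, and the constants were chosen for ease of proof.
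A componentwise counterpart, and the efficiency of the method at double precision, remain to be investigated.

\end{document}
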